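\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\fL}{\mathfrak{L}}

\begin{document}
\title{A Short Proof of the Universality Criterion for 2-Local Hamming Weight Preserving Gates}
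\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circuits that conserve particle number can be built from a single two-qubit Hamming Weight Preserving (HWP) gate. Yan et al.\ gave necessary and sufficient conditions for such a gate to be universal on the subspaces of fixed weight, by sorting fifteen coefficient patterns into eight types of Lie algebra. We give a short, self-contained proof of their theorem. It treats all universal gates at once, and it uses neither commutator tables nor the induction on Pauli-$Z$ strings of later work. The Lie algebra of the gate contains the parity projector of each pair of qubits. These projectors cut a hopping term down to two matrix entries, and one further commutator separates the two. The same argument yields the criterion for nearest-neighbor connectivity and decides universality in each individual subspace.
\end{abstract}

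\begin{IEEEkeywords}
Quantum Machine Learning, Hamming Weight Preserving Circuits, Lie Algebra
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{V}{ariational} simulation of fermions takes place in a subspace of fixed particle number, which on qubits is a subspace of fixed Hamming weight. A circuit of two-qubit Hamming Weight Preserving (HWP) gates never leaves this subspace. The first question about such a circuit is whether it can reach every unitary there.

Yan et al.~\cite{yan} answered this question for a gate with four real coefficients $e,s,r,j$. With full connectivity, the gate is universal exactly when $ej\neq0$ or $ers\neq0$. Their proof follows the Pauli-$Z$ factors that accumulate under repeated commutators. It uses two tables of commutators, eight types of Lie algebra, and a reduction of fifteen coefficient patterns to those types.

In this work, we prove the theorem without following these factors. The coefficient $e$ multiplies a projector, and a Lie algebra that contains a projector is closed under cutting out the corresponding off-diagonal blocks. Parities determine a bit string up to complement, so repeated cuts leave just two matrix entries.

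Specifically, the two conditions merge into the single inequality $e(j+\ii rs)\neq0$. Its two factors appear as coefficients in a $2\times2$ computation, so sufficiency needs no case distinction. Necessity follows from three evident obstructions. The whole proof is in Section~\ref{sec:main} and uses only matrix multiplication. Sections~\ref{sec:nn} and~\ref{sec:sector}, on which it does not depend, treat restricted connectivity and individual subspaces.

\section{Preliminary}
\subsection{Bit Strings and Hamming Weight}
The Hamming weight of $x\in\{0,1\}^n$ is its number of ones. The states $\ket{x}$ of weight $k$ span a subspace $V_k$ of dimension $d_k=\binom nk$. We write $\bar x$ for the bitwise complement of $x$, and $\bT_{xy}=\langle x|\bT|y\rangle$ for the entries of an operator.
\begin{definition}
\textbf{Neighbors:} Two strings are neighbors if they have the same weight and differ in exactly two positions.
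\end{definition}

\subsection{Hamming Weight Preserving Operators}
For distinct qubits $a,b$, the following operators vanish on $\ket{00}_{ab}$ and $\ket{11}_{ab}$ and act as the identity on the other qubits. In the basis $\ket{01}_{ab},\ket{10}_{ab}$ they are
\begin{equation}
\begin{aligned}
\bE_{ab}&=\begin{pmatrix}1&0\\0&1\end{pmatrix},&
\bS_{ab}&=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\\
\bR_{ab}&=\begin{pmatrix}0&1\\1&0\end{pmatrix},&
\bJ_{ab}&=\begin{pmatrix}0&\ii\\-\ii&0\end{pmatrix}.
\end{aligned}
\end{equation}
Thus $\bE_{ab}$ projects onto the strings with $x_a\neq x_b$. On a fixed pair, $\bR,\bJ,\bS$ commute with $\bE$, square to $\bE$, anticommute with each other, and satisfy
\begin{equation}\label{eq:pauli}
\bR\bS=\ii\bJ,\qquad \bR\bJ=-\ii\bS,\qquad \bJ\bS=-\ii\bR.
\end{equation}
Exchanging $a$ and $b$ fixes $\bE,\bR$ and negates $\bS,\bJ$. A two-qubit HWP gate is the family $\exp(\ii\theta\bH_{ab})$, where
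\begin{equation}
\bH_{ab}=e\bE_{ab}+s\bS_{ab}+r\bR_{ab}+j\bJ_{ab}
\end{equation}
and $e,s,r,j$ are real. As in the ansatz of~\cite{yan}, the gate may be applied in either direction on a connected pair of qubits. Full connectivity (FC) allows every pair, and nearest-neighbor (NN) connectivity allows the edges of a ring.

\subsection{Lie Algebra and Universality}
\begin{definition}
\textbf{Universality:} The Dynamical Lie Algebra (DLA) is the real Lie algebra generated by the allowed $\ii\bH_{ab}$. The gate is universal on $V_k$ if the restriction of the DLA to $V_k$ has dimension $d_k^2$, that is, equals $\mathfrak u(d_k)$.
\end{definition}
This is the controllability criterion of~\cite{rama}, as adopted in~\cite{yan}. We work with the \emph{complex} Lie algebra $\fL$ generated by the allowed $\bH_{ab}$ on all $n$ qubits. It is the complex span of the DLA. Anti-Hermitian matrices that are independent over $\mathbb R$ remain independent over $\mathbb C$. Hence the gate is universal on $V_k$ exactly when $\fL$ restricts to all operators on $V_k$.

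\section{Related Works}
The shortest related argument that we know is the Pauli-$Z$ dressing of Stergiou and Sawaya~\cite[Proposition~1]{ss}, condensed in~\cite[Lemma~18]{liu}. It starts from the identity $[\bJ_{ac},\bJ_{cb}]\propto\bJ_{ab}\sigma^z_c$, also used in~\cite{yan}, and attaches every $Z$-string to $\bJ_{ab}$ by induction. Linear combinations then give the rotations in single coordinate planes, and so $\mathfrak{so}(d_k)$. This covers the pure gate $\bJ$, which is not universal in the present sense. The extension to $\mathfrak{su}(d_k)$ in~\cite{ss} gives each gate an independent phase. To prove the criterion of~\cite{yan} by this route, one must also isolate $\bJ$ from a general $\bH$ and then enlarge $\mathfrak{so}(d_k)$ to $\mathfrak u(d_k)$. Our proof needs neither of these steps, nor the dressing identity and its induction.

Particular number-conserving gate sets were understood earlier. Wang, Burgarth and Schirmer~\cite{wang} proved subspace controllability of XXZ chains with one local control. Marvian~\cite{marvian} showed that the XY interaction and local $Z$ rotations generate the special unitary groups of all the $V_k$. Bai and Marvian~\cite{bai} determined the group generated by the XY interaction alone. The bit-flip obstruction and the routing by swaps that we use below both appear in their work.

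\textit{Remarks on Borrowed Ideas:} Isolating transitions with diagonal operators and then using connectivity of the transition graph is the classical root-space method; see Altafini~\cite{altafini}. Equation~\eqref{eq:cut} extracts a block of the Peirce decomposition, and Step~4 is standard (compare~\cite{schirmer,ss}). The sum, difference and commutator of the two gate directions appear in commented-out lines of the arXiv source of~\cite{yan}. Step~3 plays the role of the three-qubit commutators in~\cite[Eq.~(15)]{yan}. Our contribution is to combine the parity cuts with the uniform identities~\eqref{eq:two} so that nothing else is needed.

\section{Methodology}
\subsection{Theoretical Results for Universality}\label{sec:main}
Theorem~3 of~\cite{yan} is stated ``for any $n$ and $k$''. It characterizes the gates that are universal in all subspaces, since Table~III of that paper lists other gates that succeed when $n\neq2k$. The degenerate cases $n=2$ and $k\in\{0,n\}$ must be set aside. Proposition~\ref{prop:sector} will give the exact answer for every individual pair $(n,k)$, including these.

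\begin{theorem}[Yan et al.]\label{thm:main}
With FC, the following are equivalent.
\begin{enumerate}
\item[(a)] Either $e\neq0,\ j\neq0$, or $e\neq0,\ r\neq0,\ s\neq0$.
\item[(b)] The gate is universal on $V_k$ for all $n\geq3$ and $0<k<n$.
\item[(c)] The gate is universal on $V_k$ for some $n=2k\geq4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=j+\ii rs$, so that (a) says $e\gamma\neq0$. Clearly (b) implies (c).

\smallskip\noindent\textbf{(c) implies (a).}
If $e\gamma=0$, then $e=0$, or $j=r=0$, or $j=s=0$. On $V_k$ the generators are then, respectively, all traceless, all diagonal, or all commuting with the flip $\bF:\ket{x}\mapsto\ket{\bar x}$. For $n=2k$ the flip preserves $V_k$ and is not a scalar there. Each of the three properties therefore defines a proper subalgebra.

\smallskip\noindent\textbf{(a) implies (b).}
\emph{Step 1: two qubits.} Fix $a,b$ and drop the subscripts. Adding and subtracting $\bH_{ab}$ and $\bH_{ba}$ shows that $\fL$ contains $\bA=e\bE+r\bR$ and $\bB=s\bS+j\bJ$. Since $\gamma\neq0$, we have $s^2+j^2\neq0$. By~\eqref{eq:pauli}, $\fL$ contains
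\begin{equation}\label{eq:two}
\begin{aligned}
\bA-\frac{[\bB,[\bB,\bA]]}{4(s^2+j^2)}&=e\bE,\\
\bB+\tfrac12[\bA,\bB]&=\gamma\bJ+(s-\ii rj)\bS.
\end{aligned}
\end{equation}
In particular, every $\bE_{ab}$ lies in $\fL$.

\smallskip\emph{Step 2: cutting.} For a projector $\bP$,
\begin{equation}\label{eq:cut}
\bP\bT(\bI-\bP)=\tfrac12\big([\bP,\bT]+[\bP,[\bP,\bT]]\big).
\end{equation}
So $\fL$ is closed under the cut $\bT\mapsto\bP\bT(\bI-\bP)$ whenever $\bP$ is $\bE_{ac}$ or $\bI-\bE_{ac}$.

Let $x,y$ be neighbors that differ at $a,b$, and let $\bT\in\fL$ be a combination of $\bE_{ab},\bS_{ab},\bR_{ab},\bJ_{ab}$. For each $c\neq a,b$, let $\bP_c$ be whichever of $\bE_{ac}$ and $\bI-\bE_{ac}$ fixes $\ket x$. Then $\bI-\bP_c$ fixes $\ket y$. The parities $u_a\oplus u_c$, $c\neq a$, determine a string $u$ up to complement, so
\begin{equation*}
\begin{aligned}
\bE_{ab}\textstyle\prod_c\bP_c&=\kb xx+\kb{\bar x}{\bar x},\\
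\bE_{ab}\textstyle\prod_c(\bI-\bP_c)&=\kb yy+\kb{\bar y}{\bar y}.
\end{aligned}
\end{equation*}
Also $\bT_{x\bar y}=\bT_{\bar xy}=0$, because these pairs of strings differ on a third qubit. Applying all the cuts to $\bT=\bE_{ab}\bT\bE_{ab}$ therefore gives
\begin{equation}\label{eq:entries}
\bT_{xy}\kb xy+\bT_{\bar x\bar y}\kb{\bar x}{\bar y}\in\fL.
\end{equation}
For the second operator in~\eqref{eq:two}, the two entries are $\ii\gamma$ and $-\ii\gamma$ in some order. Hence, for all neighbors $x,y$,
\begin{equation*}
\bM_{xy}:=\kb xy-\kb{\bar x}{\bar y}\in\fL.
\end{equation*}

\emph{Step 3: a triangle.} On $a,b$ and any third qubit, $x$ and $y$ are two of the three patterns of one weight. The remaining pattern gives a common neighbor $w$. Since $y\neq x,\bar x$, we have $\bM_{wy}\bM_{xw}=0$, and so
\begin{equation}
\bM_{xy}+[\bM_{xw},\bM_{wy}]=2\kb xy\in\fL.
\end{equation}

\emph{Step 4: all of $V_k$.} Any two strings of weight $k$ are joined by a path of distinct neighbors: repeatedly exchange a misplaced $1$ with a misplaced $0$. Along such paths, the identity $[\kb xw,\kb wy]=\kb xy$ for $x\neq y$ gives every off-diagonal matrix unit on $V_k$. The commutators $[\kb xy,\kb yx]$ span the traceless diagonal matrices. Finally, $\bE_{ab}$ has nonzero trace on $V_k$. Thus $\fL$ restricts to all operators on $V_k$.
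\end{proof}

The case analysis of~\cite{yan} treats each basis matrix with a nonzero coefficient as a separate generator. Theorem~\ref{thm:main} holds under that convention too. The algebra can only grow, and the three obstructions apply to each basis matrix separately.

\subsection{Theoretical Results for Restricted Connectivity}\label{sec:nn}
The NN criterion~\cite[Corollary~5]{yan} follows by showing that the algebra can swap adjacent qubits.

\begin{lemma}\label{lem:graph}
Suppose that $e\neq0$ and that at least two of $r,j,s$ are nonzero. Then every connected graph on $n\geq3$ qubits gives the same algebra $\fL$ as FC.
\end{lemma}
\begin{proof}
Here $e\gamma\neq0$, so Step~1 gives $\bE_{ab}\in\fL$ on every edge. We claim that $\bR_{ab}\in\fL$ as well. If $r\neq0$, then $r\bR=\bA-e\bE$. If $r=0$, then $sj\neq0$. Name the endpoints so that $a$ lies on a second edge $\{a,c\}$. Then $[\bE_{ac},[\bE_{ac},\bB]]=j\bJ_{ab}$, so $\fL$ contains $\bJ$, $\bS$ and $[\bJ,\bS]=-2\ii\bR$ on the edge $\{a,b\}$.

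Since $(\bE-\bR)/2$ is a projector,
\begin{equation}\label{eq:swap}
\exp\big(\ii\pi(\bE-\bR)/2\big)=\bI-\bE+\bR=\mathrm{SWAP}.
\end{equation}
A matrix Lie algebra is invariant under conjugation by the exponentials of its elements. The swaps along the edges generate all permutations of the qubits, so $\fL$ contains every $\bH_{ab}$.
\end{proof}

\begin{corollary}[Yan et al.]\label{cor:nn}
With NN connectivity, the gate is universal on $V_k$ for all $n\geq3$ and $0<k<n$ if and only if $e\neq0$ and at least two of $r,j,s$ are nonzero.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:graph} and Theorem~\ref{thm:main}. Any other gate has $e\gamma=0$ or $r=s=0$. In the first case it fails even with FC. In the second, take $n=2k\geq4$ and $\mathbf W=\bF\prod_{a\text{ odd}}\sigma^z_a$. On each edge of the ring, conjugation by either of the two factors fixes $\bE$ and negates $\bJ$. So $\mathbf W$ commutes with all generators. It preserves $V_k$ and is not a scalar there.
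\end{proof}

\subsection{Theoretical Results for a Single Subspace}\label{sec:sector}
For $k\in\{0,n\}$ all generators vanish on $V_k$, so no gate is universal. The remaining subspaces behave as follows.

\begin{proposition}\label{prop:sector}
Assume FC, and fix $n$ and $0<k<n$. For $n\geq3$, the gate is universal on $V_k$ if and only if $e\gamma\neq0$ or
\begin{equation}\label{eq:extra}
j=s=0,\qquad er(e+r)\neq0,\qquad n\neq2k.
\end{equation}
For $n=2$, it is universal if and only if $er(s^2+j^2)\neq0$.
\end{proposition}
\begin{proof}
Let $n\geq3$. The trace and diagonal obstructions hold in every subspace. By Theorem~\ref{thm:main}, it remains to consider $j=s=0$, $er\neq0$ and $n\neq2k$. If $r=-e$, then $\bH=e(\bI-\mathrm{SWAP})$ by~\eqref{eq:swap}. All generators then annihilate the uniform superposition in $V_k$, and the gate is not universal.

Now assume~\eqref{eq:extra}, and consider any three qubits, labeled $1,2,3$. On these qubits the operators $\bE_{ab},\bR_{ab}$ annihilate $\ket{000}$ and $\ket{111}$ and commute with the flip. An identity among their commutators can therefore be checked on the three states of weight one. Write $\ket a$ for the state with its one at qubit $a$, and put $\bG_{ab}=\kb ab-\kb ba$. On these states,
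\begin{equation*}
\begin{aligned}
[\bH_{12},\bH_{23}]&=r(e\bG_{12}+e\bG_{23}-r\bG_{31}),\\
[\bH_{23},\bH_{31}]&=r(-r\bG_{12}+e\bG_{23}+e\bG_{31}).
\end{aligned}
\end{equation*}
These two elements of the real algebra $\mathfrak{so}(3)$ are independent, because $er(e+r)\neq0$. They generate $\mathfrak{so}(3)$, whose bracket is the cross product. From $[\bG_{12},[\bG_{12},\bH_{12}]]=-4r\bR_{12}$ we obtain $\bR_{12}\in\fL$, and hence $\bE_{12}\in\fL$.

So every $\bE_{ab}$ lies in $\fL$, which is all that~\eqref{eq:entries} requires. Taking $\bT=\bR_{ab}$ there gives $\kb xy+\kb{\bar x}{\bar y}\in\fL$ for neighbors $x,y$ of weight $k$. The second term vanishes on $V_k$ because $n\neq2k$, and Step~4 completes the argument.

For $n=2$, the generators are $\bA$ and $\bB$. They are traceless if $e=0$, and they commute if $r=0$ or $\bB=0$. Otherwise the first line of~\eqref{eq:two} puts $\bE$, and hence $\bR$, in $\fL$. The four elements $\bE,\bR,\bB,[\bR,\bB]$ are independent.
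\end{proof}

The pattern $e,r\neq0$, $j=s=0$ is assigned full dimension for $k<n/2$ in~\cite[Tables~III and~IV]{yan}. For a single gate, Proposition~\ref{prop:sector} shows that this holds with exactly one exception, the Heisenberg exchange $r=-e$.

\section{Conclusion}
The universality criterion of Yan et al.\ follows from two $2\times2$ identities, the block decomposition by parity projectors, and one commutator around a triangle. The proof also shows what each hypothesis does. The coefficient $e$ supplies the projectors and the trace. The coefficient $j+\ii rs$ supplies a hopping term that changes sign under the global flip, and so distinguishes a transition from its complement.

\end{document}
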